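# Size-Independent Decentralized Stabilization without Communication in Networks with Actuated Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of linear subsystems in which each controller measures its own state and communication is slower than the plant, or absent. Degrees, local dimensions and coefficients are assumed bounded. We also assume that every coupling not matched by communication is *actuated*: the upstream input enters the downstream subsystem with a gain bounded away from zero. We prove that the missing links are then irrelevant for stabilization with bounds independent of network size, and that every decay rate achievable with them can be approached without them. On graphs of subexponential growth, this gives an exact stabilizability criterion in terms of the Riccati recursion of Lamperski and Lessard. The controllers are nonlinear, and we construct networks on which they must be.

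## 1 Introduction

Most exact results in optimal decentralized control require information to travel at least as fast as the plant propagates disturbances. This makes the problem partially nested [1] or convex [2, 3]. Lamperski and Lessard [4] solve the state-feedback problem on any directed graph under this requirement, using a Riccati recursion and a message passing algorithm. When the requirement fails, controllers have an incentive to signal through the plant, and even two-stage problems are hard [5].

This paper asks whether the links required in [4] are needed to keep a large network under control. Three lines of earlier work bear on the question.

**Fixed networks:** Stabilizability by time-invariant decentralized controllers is decided by fixed modes [6]. Signaling and time-varying control remove some of these modes [7, 8, 9], a mechanism that can be read as network coding [10]. These results give no bounds that are uniform in the number of subsystems.

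**Large networks:** Size-independent guarantees are known for localized controllers [11] and for truncations of the centralized regulator [12, 13]. They assume fast communication or immediate access to a sufficiently large neighborhood.

**Implicit communication:** A controller can hide data in the low-order digits of its input [14, 15]. With noise, quantization strategies can beat linear ones by an unbounded factor in two-controller problems as the parameters become extreme [16, 17]. See [18] for recent work on using the plant as a channel.

We combine the second and third themes. Consider networks with bounded degrees, local dimensions and coefficients, in which every coupling that lacks a link is actuated with gain bounded below. We prove the following.

1. The missing links do not affect size-independent stabilizability, or the infimum of the achievable decay rates (Theorem 1). The communication graph may be empty.
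2. If the graphs have subexponential growth, the recursion of [4] decides this nonconvex stabilization problem (Theorem 3).
3. On certain expander networks, nonlinear policies have bounded cost per node, while every linear time-varying policy has cost per node at least $n^\gamma$. Here $n$ is the number of nodes and $\gamma$ can be prescribed (Theorem 4).

**Example 1.** A chain has stages $r=0,\dots,N$, each with two scalar nodes. Stacking the two states and the two inputs of a stage,
$$
x^{r+1}_{t+1}=Mx^r_t+B_0u^r_t+w^{r+1}_t,\qquad B_0=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad x^0_{t+1}=w^0_t .
$$
The scalar $M$ is large. Each node sees only its own scalar state.

Without control, disturbances in this chain are amplified by $M^N$, and no node can cancel its own effect on both of its successors.

As in [4], the policies are designed with knowledge of the whole model. Only the information available at run time is constrained.

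Section 2 sketches the method on Example 1. Sections 3 and 4 give the general problem and the results. Sections 5 and 6 cover special cases and limitations, and Section 7 contains the proofs.

## 2 Solution to Example 1

This section is an informal guide, and the proofs do not rely on it.

### 2.1 Control with links

Suppose each coupling carries a link with a one-step delay. Both nodes of stage $r$ then know $\hat x^r_t=Mx^{r-1}_{t-1}+B_0u^{r-1}_{t-1}$. The input $u^r_t=-MB_0^{-1}\hat x^r_t$ gives
$$x^{r+1}_{t+1}=Mw^r_{t-1}+w^{r+1}_t,$$
which is bounded independently of $N$.

### 2.2 Replacing links by residues

Without links, the two nodes of the next stage observe
$$y_1=(Mx_1+u_1)+u_2+w_1,\qquad y_2=u_1+(Mx_2-u_2)+w_2 .$$
Each sender knows its own contribution to each sum. By changing its input by at most $\Delta$, it can give that contribution any residue modulo $\Delta$. If the senders write in different digits, the receiver reads both messages from one residue. This is modulo precoding [19], as used for the dirty multiple-access channel in [20]. One input can serve both receivers if they use moduli of very different sizes.

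### 2.3 Removing the scale

The modulus must be large compared with the noise. It must also be small compared with the state, since the signal is itself a disturbance to be corrected. The nodes share no estimate of either size.

We therefore let each sender write at *all* moduli well below the size of its own data. At moduli well above that size its contribution is negligible, so it corrupts only a bounded number of scales. The receiver decodes every scale and discards outliers. The result is a channel with arbitrarily small relative error and relative effort. Its noise gain is large, but finite.

## 3 Problem statement: the general case

For a vector, $\|\cdot\|$ is the largest absolute entry and $|\cdot|$ is the Euclidean norm. For a matrix, $\|\cdot\|$ is the norm induced by the former. The plant has nodes $1,\dots,n$ and dynamics
$$
x^i_{t+1}=\sum_k\bigl(A^{ik}x^k_t+B^{ik}u^k_t\bigr)+w^i_t. \tag{1}
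$$
We set $w_{-1}=x_0$. *Standard noise* means that all scalar entries of $w_{-1},w_0,\dots$ are independent $\mathcal N(0,1)$.

The *communication graph* $G$ is a directed graph whose edges, called links, have delay $0$ or $1$. It has no cycle of total delay zero. Let $D^{ij}$ be the least total delay of a path from $j$ to $i$, with $D^{ii}=0$ and $D^{ij}=\infty$ if there is no path. A *policy for $G$* is a collection of Borel functions
$$
u^i_t=\gamma^i_t(\mathcal I^i_t),\qquad \mathcal I^i_t=\{x^j_s:\ 0\le s\le t-D^{ij}\}.
$$

Unlike [4], we do not require the plant to conform to $G$. Call $k\to i$ an *uncovered coupling* if $(A^{ik},B^{ik})\ne0$ and $D^{ik}>1$. The *completed graph* $\bar G$ is obtained by adding a link of delay $1$ along each uncovered coupling. Its delay matrix is $\bar D$. The plant together with $\bar G$ has the information structure solved in [4], and every policy for $G$ is a policy for $\bar G$.

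We use two assumptions, with constants $a,b>0$ and integers $q\ge1$, $\nu\ge2$.

- **(A1) Local bounds.** Each $x^i$ and $u^i$ has dimension at most $q$. All blocks $A^{ik}$ and $B^{ik}$ have norm at most $a$. Each row and each column of $\bar D$ has at most $\nu$ entries that are at most $1$.
- **(A2) Actuated couplings.** $\|B^{ik}\|\ge b$ for every uncovered coupling $k\to i$.

Assumption (A2) involves no rank or matching condition. One entry of $B^{ik}$ of modulus at least $b$ is enough. By (A1), for every $i$ and $r\ge0$,
$$
\#\{j:\bar D^{ij}\le r\}\le\nu^{r+1}. \tag{2}
$$

**Problem 1.** Consider a family of networks satisfying (A1) and (A2) with common constants. Decide whether there are $C'<\infty$ and $\sigma\in(0,1)$ such that each member has a policy for $G$ with
$$
\max(\|x_t\|,\|u_t\|)\le C'\sum_{s=0}^{t}\sigma^{t-s}\|w_{s-1}\| \tag{3}
$$
for all $t$, all initial states and all disturbances.

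Such a family is called *uniformly stabilizable*. Property (3) is an exponential form of scalable input-to-state stability [21].

## 4 Main results

The first result says that the links in $\bar G$ but not in $G$ can be dispensed with.

**Theorem 1.** *Assume (A1) and (A2), and let $0<\rho<\sigma<1$. Suppose some policy for $\bar G$ satisfies*
$$
\max(\|x_t\|,\|u_t\|)\le C\rho^t\|x_0\| \tag{4}
$$
*for all $t$ and $x_0$ when $w_0=w_1=\dots=0$. Then some periodic policy for $G$ satisfies (3). The constant $C'$, the period, and the number of real values stored per node or sent per link and step are bounded in terms of $a,b,q,\nu,C,\rho,\sigma$ alone.*

*In particular, a family as in Problem 1 is uniformly stabilizable with its own communication graphs if and only if it is so with the completed graphs. The infimum of the achievable $\sigma$ is the same in both cases.*

**Proof.** See Section 7.3. ∎

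The bound (3) also gives robustness. If sensors have errors $v_t$, the measured state obeys (1) with disturbance $w_t+v_{t+1}-Av_t$. Errors in $A$ and $B$ below a threshold independent of $n$ are absorbed by a small-gain argument. Gaussian noise is covered as well, although its maximum over the network grows with $n$.

**Proposition 2.** *Assume (A1) and standard noise. If a policy for $G$ or $\bar G$ satisfies (3), then $\mathbb E(|x^i_t|^2+|u^i_t|^2)$ is bounded in terms of $C',\sigma,q,\nu$ alone.*

**Proof.** See Section 7.1. ∎

### 4.1 A Riccati criterion

Fix $\alpha>0$, a node $j$ and a horizon $T$. Let $s_t=\{i:\bar D^{ij}\le t\}$. Let $A_t$ and $B_t$ be the submatrices of $\alpha A$ and $\alpha B$ with block rows in $s_{t+1}$ and block columns in $s_t$. Starting from $P_T=0$, put
$$
P_t=I+A_t^{\mathsf T}P_{t+1}A_t-A_t^{\mathsf T}P_{t+1}B_t\bigl(I+B_t^{\mathsf T}P_{t+1}B_t\bigr)^{-1}B_t^{\mathsf T}P_{t+1}A_t. \tag{5}
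$$
This is the recursion of [4] with unit weights, along the path of the information graph that starts at $w^j$. Let $V_\alpha$ be the supremum of $\operatorname{trace}P_0^{jj}$ over $j$ and $T$.

A family has *subexponential growth* if each row and column of each $\bar D$ has at most $\operatorname{vol}(r)$ entries that are at most $r$, for one function with $\operatorname{vol}(r)^{1/r}\to1$. Grids of fixed dimension are examples.

**Theorem 3.** *For a family as in Problem 1 with subexponential growth, the following are equivalent.*

1. *The family is uniformly stabilizable.*
2. *For some $\alpha>1$, the plants $(\alpha A,\alpha B)$ with standard noise have policies for $G$ under which $\mathbb E(|x^i_t|^2+|u^i_t|^2)$ is bounded over $i$, $t$ and the family.*
3. *For some $\alpha>1$, $V_\alpha$ is bounded over the family.*

**Proof.** See Section 7.4. ∎

### 4.2 Linear policies do not suffice

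The optimal policies in [4] are linear. Once the links are removed, linear policies can lose uniform stability altogether.

**Theorem 4.** *For every $\gamma>0$ there is a family as in Problem 1, with scalar subsystems, no links and $n\to\infty$, that has both of the following properties.*

1. *It is uniformly stabilizable. Hence it has policies with bounded quadratic cost per node under standard noise.*
2. *Under standard noise, every linear policy satisfies $\frac1n\mathbb E|x_t|^2\ge n^\gamma$ for all $t\ge n$. The policy may vary with time and node and may have unlimited memory.*

**Proof.** See Section 7.5. ∎

The local coefficients in this family are fixed, and only its size grows. Policies that are differentiable at the origin cannot stabilize it uniformly either. Their linearizations would inherit (3), contradicting Proposition 2 and part 2.

## 5 Specialization to existing settings

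If there are no uncovered couplings, then $G=\bar G$, (A2) is vacuous, and the setting is that of [4]. We record two other special cases.

**Corollary 5 (A fixed network).** *A single network satisfying (A2) has a policy for $G$ obeying (3), for some $C'$ and $\sigma<1$, if and only if $(A^{ss},B^{ss})$ is stabilizable for every set $s=\{i:\bar D^{ij}<\infty\}$.*

**Proof.** Apply Theorem 3 with $\operatorname{vol}\equiv n$. If the pairs are stabilizable, they remain so after scaling by some $\alpha>1$. Since $s_t=s$ for large $t$, $V_\alpha$ is finite. Conversely, suppose $V_\alpha<\infty$ with $\alpha>1$. By Section 7.4, each coordinate vector in $s$ starts a decaying trajectory whose states and inputs are supported in $s$. ∎

This is the stabilizability hypothesis of the infinite-horizon result in [4]. For a fixed network, criteria of this kind are classical [9]. What Theorem 1 adds is uniformity in size.

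The second case has only local actuators, with sensors that see the neighbors.

**Corollary 6 (Neighbor sensing).** *Consider a family with bounded coupling degrees, local dimensions and coefficients. Suppose $B$ is block diagonal with $\|B^{kk}\|\ge b$, and node $i$ measures $x^k_t$ at time $t$ for each $k\in N_i=\{i\}\cup\{k:A^{ik}\neq0\}$. If (3) can be achieved uniformly when nodes also pass all their information along each coupling with delay one, then it can be achieved uniformly with no messages.*

**Proof.** Give node $i$ the enlarged state $(X^i[k])_{k\in N_i}$, with dynamics
$$X^i_{t+1}[k]=\sum_{l\in N_k}A^{kl}X^k_t[l]+B^{kk}u^k_t+W^i_t[k].$$
With no links, this network satisfies (A1) and (A2). If $W=0$, all copies of a state agree from time $1$ onward. Applying $u_0=0$ and then the given policy therefore yields (4). Now apply Theorem 1, and restrict to $X^i_0[k]=x^k_0$ and $W^i_t[k]=w^k_t$. ∎

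## 6 Limitations

**Unactuated couplings.** One might expect that each actuated coupling can serve as a link even if other couplings are unactuated. This is false. The obstruction below is a nonlinear form of the determinant obstruction to memoryless output feedback [22].

**Proposition 7.** *There is a family satisfying (A1) that is uniformly stabilizable when its actuated couplings carry links of delay one, but is not uniformly stabilizable without links.*

**Proof.** Take stages $r=0,\dots,N$ with scalar nodes $y^r$ and $z^r$. The input $u^r$ belongs to node $y^r$. Stage $0$ is driven by noise alone and, omitting disturbances,
$$y^{r+1}_{t+1}=z^r_t+u^r_t,\qquad z^{r+1}_{t+1}=2y^r_t .$$
The actuated couplings are $y^r\to y^{r+1}$. With these links, use $u^r_t=-2y^{r-1}_{t-1}$, or $0$ if $r=0$ or $t=0$. Each $y^r_t$ is then a sum of at most two recent disturbances, so (3) holds uniformly.

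Now remove the links. Set all disturbances and initial states to zero except $(y^0_0,z^0_0)\in[-1,1]^2$. Before time $r$, the observations of stage $r$ do not depend on this pair. Thus $u^r_r=\varphi_r(y^r_r)$ for a Borel function $\varphi_r$. The map
$$(y,z)\mapsto(z+\varphi_r(y),\,2y)$$
is a bijection that doubles area. The possible values of $(y^N_N,z^N_N)$ therefore fill a set of area $4\cdot2^N$, and $\sup\|x_N\|\ge2^{N/2}$. ∎

**Cost.** Theorem 1 preserves decay rates. It does not preserve the optimal quadratic cost, and the constant $C'$ produced by the proof is very large. The theorem determines what is possible and is not a practical design.

**Linear policies on grids.** The networks in Theorem 4 have exponential growth. We do not know whether nonlinearity can be necessary under subexponential growth.

**Output feedback.** A sender must know its own contribution to what its neighbors measure. The construction does not cover partially observed local states.

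## 7 Proof of main results

### 7.1 Dependence on the disturbances

The following fact is part of the disturbance-feedback representation in [4].

**Lemma 8.** *Under any policy for $\bar G$, both $x^i_t$ and $u^i_t$ are Borel functions of $\{w^j_{s-1}:0\le s\le t-\bar D^{ij}\}$.*

**Proof.** Use induction on $t$. The state $x^i_{t+1}$ depends on $w^i_t$ and on $(x^k_t,u^k_t)$ with $\bar D^{ik}\le1$. The input $u^i_t$ depends on $x^k_r$ with $r\le t-\bar D^{ik}$. In both cases, apply $\bar D^{ij}\le\bar D^{ik}+\bar D^{kj}$. ∎

To prove Proposition 2, fix $i$ and $t$, and set to zero all disturbances not listed in Lemma 8. This leaves $x^i_t$ and $u^i_t$ unchanged, so (3) gives
$$
\max(\|x^i_t\|,\|u^i_t\|)\le C'\sum_{r=0}^t\sigma^r\max_{j:\ \bar D^{ij}\le r}\|w^j_{t-r-1}\|.
$$
The largest modulus of $m$ standard Gaussians has $L^2$ norm $O(\sqrt{\log 2m})$. By (2) we may take $m=q\nu^{r+1}$. Minkowski's inequality now bounds the $L^2$ norm by a convergent series. ∎

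### 7.2 Regularization and coding

The policy assumed in Theorem 1 may be discontinuous, whereas the messages will be inexact. We first replace it by a Lipschitz one. For maps $f=(f_0,\dots,f_{L-1})$ from states to inputs, and $t\le L$, write
$$\Phi_t[f](x)=A^tx+\sum_{\tau<t}A^{t-1-\tau}Bf_\tau(x).$$

**Lemma 9.** *Under the hypotheses of Theorem 1, for each $L\ge1$ there are maps $g_0,\dots,g_{L-1}$ with the following properties.*

1. *$g^i_t(x)$ depends only on those $x^j$ with $\bar D^{ij}\le t$.*
2. *$\|g_t(x)\|\le4C\|x\|$ for $t<L$, and $\|\Phi_t[g](x)\|\le4C\rho^t\|x\|$ for $t\le L$.*
3. *$\|g_t(x)-g_t(x')\|\le2Cq\nu^L\|x-x'\|$.*

**Proof.** See Appendix A. ∎

The next lemma is the main step. Consider a bipartite graph of senders $k$ and receivers $i$, with degrees at most $\nu$ and edge gains satisfying $0<\beta_0\le|\beta_{ik}|\le\beta_1$. Sender $k$ knows a message $z_k\in\mathbb R^p$ and its own interference terms $f_{ik}\in\mathbb R$. It chooses one scalar $d_k$. Receiver $i$ observes
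$$
y_i=\sum_{k\sim i}(f_{ik}+\beta_{ik}d_k)+\omega_i. \tag{6}
$$
Put $S_k=\max(\|z_k\|,\max_i|f_{ik}|)$.

**Lemma 10.** *For each $\varepsilon\in(0,1)$ there are a constant $\kappa=\kappa(\nu,\beta_0,\beta_1,p,\varepsilon)$, Borel encoders $d_k=d_k(z_k,(f_{ik})_i)$ and Borel decoders $\hat z_{ik}=\hat z_{ik}(y_i)$ with the following property. For all messages, interferences and noises, all edges $k\sim i$ and all coordinates $l$,*
$$
|d_k|\le\varepsilon S_k,\qquad|\hat z_{ik,l}-z_{k,l}|\le\varepsilon|z_{k,l}|+\kappa|\omega_i|. \tag{7}
$$

**Proof.** See Appendix B. ∎

The decoding error in (7) does not depend on the interference. Thus the large constant $\kappa$ multiplies only the external noise and never enters the loop gain.

### 7.3 Proof of Theorem 1

Choose $L$ with $4C\rho^L\le\sigma^L/2$, and take $g$ from Lemma 9. Let $p=q\nu^L$, and let $\varepsilon<1/L$ be fixed later. We describe the policy at times $0,\dots,L-1$. It restarts from the current state at each multiple of $L$.

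**Scalar channels.** There is $\theta=\theta(q,\nu)>0$ with the following property. Given at most $\nu$ vectors $v_r$ in a space of dimension at most $q$, some Euclidean unit vector $h$ satisfies $|h^{\mathsf T}v_r|\ge\theta|v_r|$ for all $r$. Indeed, for small $\theta$, each inequality fails on less than a fraction $1/\nu$ of the sphere.

Apply this at each sender $k$ to the largest rows of the blocks $B^{ik}$ of its uncovered couplings, obtaining $h_k$. Then apply it at each receiver $i$ to the vectors $B^{ik}h_k$, obtaining $e_i$. By (A1) and (A2), the gains $\beta_{ik}=e_i^{\mathsf T}B^{ik}h_k$ of the uncovered couplings have moduli between positive constants that depend only on $a,b,q,\nu$. We use Lemma 10 with these gains.

**The policy.** For each $j$, fix a tree of minimum-delay paths from $j$ in $\bar G$. If $\bar D^{ij}<L$, node $i$ obtains a copy of $x^j_0$ from its parent in this tree at time $\bar D^{ij}$. Node $j$ holds the exact value. By (2), no node holds more than $p$ scalar copies.

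At time $t$, node $k$ evaluates $g^k_t$ on its copies and calls the result $\bar u^k_t$. Its message $z_k$ is the list of its copies, padded with zeros. It sets
$$
f_{ik}=e_i^{\mathsf T}(A^{ik}x^k_t+B^{ik}\bar u^k_t),\qquad u^k_t=\bar u^k_t+h_kd_k .
$$
A node with no outgoing uncovered coupling applies $\bar u^k_t$.

At time $t+1$, node $i$ knows $x^k_t$ and $u^k_t$ whenever $D^{ik}\le1$, because these values can be forwarded over $G$. It can therefore form
$$
y_i=e_i^{\mathsf T}\Bigl(x^i_{t+1}-\sum_{k:\ D^{ik}\le1}(A^{ik}x^k_t+B^{ik}u^k_t)\Bigr).
$$
This is (6) with $\omega_i=e_i^{\mathsf T}w^i_t$. If a tree edge is an uncovered coupling, the copy is decoded from $y_i$. If it is a link of $G$, the copy is forwarded exactly. Links of delay zero are processed in topological order. This defines a policy for $G$ with bounded memory and message sizes.

**Error over one period.** Below, $K$ denotes constants depending only on $a,b,q,\nu,C,L$, and $K_\varepsilon$ denotes constants that may also depend on $\varepsilon$. Put $W_t=\sum_{0\le s<t}\|w_s\|$ and $x^\circ_t=\Phi_t[g](x_0)$.

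Each copy is decoded fewer than $L$ times, and $(1+\varepsilon)^L-1\le2L\varepsilon$. By (7), every copy held at time $t$ has error at most $2L\varepsilon\|x_0\|+K_\varepsilon W_t$. Lemma 9 then gives
$$\|\bar u_t-g_t(x_0)\|\le K\varepsilon\|x_0\|+K_\varepsilon W_t .$$
It also gives $S_k\le K\|x_0\|+K\|x_t-x^\circ_t\|+K_\varepsilon W_t$. Since $|d_k|\le\varepsilon S_k$,
$$
\|u_t-g_t(x_0)\|\le K\varepsilon\|x_0\|+K\|x_t-x^\circ_t\|+K_\varepsilon W_t. \tag{8}
$$
Insert (8) into (1), use $\|A\|,\|B\|\le\nu a$, and induct over the $L$ steps. This yields
$$
\|x_t-x^\circ_t\|\le K\varepsilon\|x_0\|+K_\varepsilon W_t,\qquad 0\le t\le L. \tag{9}
$$

The constant $K$ in (9) does not depend on $\varepsilon$. Choose $\varepsilon$ with $K\varepsilon\le\sigma^L/2$. Then
$$\|x_L\|\le\sigma^L\|x_0\|+K_\varepsilon W_L .$$
For $t<L$, (8) and (9) bound $\|x_t\|$ and $\|u_t\|$ by $K_\varepsilon(\|x_0\|+W_t)$. Iterating over periods gives (3).

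The final assertion of the theorem follows because (3) implies (4) with rate $\sigma$, and policies for $G$ are policies for $\bar G$. ∎

### 7.4 Proof of Theorem 3

Equation (5) is the standard Riccati recursion for the time-varying pair $(A_t,B_t)$. Moreover, $A$ and $B$ map vectors supported in $s_t$ to vectors supported in $s_{t+1}$. So for a coordinate vector $e$ at node $j$, the number $e^{\mathsf T}P_0e$ is the minimum of $\sum_{t<T}(|x_t|^2+|u_t|^2)$ over noise-free trajectories of $(\alpha A,\alpha B)$ that start at $e$ and have $x_t,u_t$ supported in $s_t$.

*3 ⇒ 1.* Let $V$ bound $V_\alpha$. Let $T\to\infty$ and pass to a coordinatewise convergent subsequence of minimizers. For each $e$ we obtain an infinite trajectory with the same supports and with entries at most $\sqrt V$ in modulus. Dividing by $\alpha^t$ gives a trajectory of $(A,B)$.

Collect these trajectories as the columns of matrices $X_t$ and $U_t$. Their $(i,j)$ blocks vanish if $\bar D^{ij}>t$. Hence $u_t=U_tx_0$ is a policy for $\bar G$, and
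$$\|X_t\|,\ \|U_t\|\le q\operatorname{vol}(t)\sqrt V\,\alpha^{-t}.$$
Subexponential growth gives (4) uniformly, for any $\rho\in(1/\alpha,1)$. Apply Theorem 1.

*1 ⇒ 2.* Let $f_t(x_0)$ be the noise-free input of a policy satisfying (3), and take $1<\alpha<1/\sigma$. By Lemma 8, $u_t=\alpha^tf_t(x_0)$ is a policy for $\bar G$. For the plant $(\alpha A,\alpha B)$ it satisfies (4) with rate $\alpha\sigma$. Apply Theorem 1 and Proposition 2 to that plant.

*2 ⇒ 3.* Put $X_t=\mathbb E\,x_tx_0^{\mathsf T}$ and $U_t=\mathbb E\,u_tx_0^{\mathsf T}$. Their entries are uniformly bounded, $X_0=I$, and $X_{t+1}=\alpha AX_t+\alpha BU_t$. By Lemma 8 and independence, their $(i,j)$ blocks vanish if $\bar D^{ij}>t$.

For $1<\alpha'<\alpha$, the columns of $(\alpha'/\alpha)^t(X_t,U_t)$ are therefore feasible trajectories for $(\alpha'A,\alpha'B)$. Their costs are at most a constant times $\sum_t\operatorname{vol}(t)(\alpha'/\alpha)^{2t}$, which is finite. So $V_{\alpha'}$ is bounded. ∎

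### 7.5 Proof of Theorem 4

We use a module in which linear gains cannot suppress any $3\times3$ block of transfer coefficients. Write $\mathbf 1$ for the all-ones vector.

**Lemma 11.** *There are $\delta>0$ and $A_0,B_0\in\mathbb R^{62\times62}$, with $B_0$ invertible and without zero entries, such that the following holds. For every $M>0$, diagonal matrix $\Theta$ and vector $\phi$, each $3\times3$ submatrix of*
$$
\mathcal T=(MA_0+B_0\Theta)(I+\mathbf 1\phi^{\mathsf T}) \tag{10}
$$
*has an entry of modulus at least $\delta M$.*

**Proof.** See Appendix C. ∎

**The network.** By [23], there are $62$-regular graphs $\Gamma$ with arbitrarily many vertices $N$ and girth at least $\frac23\log_{61}N$, in which every adjacency eigenvalue except the top one has modulus at most $2\sqrt{61}$. By the expander mixing lemma [24], the number of ordered adjacent pairs in $S\times Z$, for vertex sets $S$ and $Z$, is at least
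$$
62|S||Z|/N-2\sqrt{61\,|S||Z|}. \tag{11}
$$

At each vertex $v$, place $62$ entry nodes, one facing each neighbor, and $62$ middle nodes. Thus $n=124N$. Let $\xi^v,\mu^v$ be the stacked states and inputs of the entry nodes, and $\eta^v,\pi^v$ those of the middle nodes. Omitting disturbances, set
$$
\eta^v_{t+1}=\xi^v_t+\mathbf 1\mathbf 1^{\mathsf T}\mu^v_t,\qquad o^v_t=MA_0\eta^v_t+B_0\pi^v_t .
$$
The coordinates of $o^v_t$ are indexed by the neighbors of $v$. The coordinate for $v'$ becomes the next state of the entry node at $v'$ facing $v$. There are no links. Assumptions (A1) and (A2) hold with constants independent of $N$.

**Part 1.** In $\bar G$, each middle node at $v$ knows $\xi^v_{t-1}$. Take $\mu=0$, $\pi_0=0$, and $\pi^v_t=-MB_0^{-1}A_0\xi^v_{t-1}$ for $t\ge1$. Without noise, $o_t=0$ for $t\ge1$, so all states and inputs vanish from time $3$ onward. Theorem 1 and Proposition 2 apply.

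**Part 2.** Fix a linear policy and a time $t_0\ge0$. Let $\ell$ be the largest integer below half the girth. A nonbacktracking walk $v_0,\dots,v_r$ with $r\le\ell$ is the only walk of length at most $r$ between its endpoints.

Consider the noise that appears at an entry node of $v_0$ at time $t_0$, and its coefficient at time $t_0+2r$ in the entry node of $v_r$ facing $v_{r-1}$. To arrive on time, it must cross a coupling at every step and follow the given walk. Controller memory therefore contributes nothing. The coefficient is a product of $r$ entries of matrices (10), one for each of $v_0,\dots,v_{r-1}$. In each factor, $\phi$ and $\Theta$ contain the gains on current states at that vertex at the times of passage. The column is the entry node used, and the row is the next vertex.

Call an entry node *live at step $r$* if it is reached by such a walk with all factors at least $\delta M$ in modulus. At step $0$, all entry nodes are live. Call a vertex *strong* if it has at least three live entry nodes. We claim that at least $N/2$ vertices are strong at each step $r\le\ell$.

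Choose three live entry nodes at a strong vertex, and disregard the three neighbors they face. By Lemma 11, at most two other rows have entries smaller than $\delta M$ in all three chosen columns. So the vertex supplies a live entry node to all but at most five of its neighbors.

Let $S$ be the strong vertices at step $r$, and $Z$ the vertices that are not strong at step $r+1$. There are at most $5|S|+2|Z|\le7N$ adjacent pairs in $S\times Z$. If both sets had at least $N/2$ elements, (11) would give at least
$$\tfrac N2\bigl(31-2\sqrt{61}\bigr)>7N$$
such pairs. The claim follows by induction.

A node that is live at step $\ell$ has variance at least $(\delta M)^{2\ell}$. For large $N$ we have $\ell\ge\frac14\log_{61}n$. Choosing $\delta M=61^{2\gamma+2}$ gives $\mathbb E|x_{t_0+2\ell}|^2\ge n^{\gamma+1}$. Since $t_0$ is arbitrary and $2\ell\le n$, this proves part 2. ∎

## 8 Conclusion

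In networks with bounded local data and actuated couplings, the plant can carry the messages of the completed graph at full speed. The links that make the problem of [4] convex then have no effect on size-independent stabilizability, although they can decide whether linear controllers suffice. Characterizing networks with unactuated couplings remains open. Proposition 7 shows that the answer must involve more than the signaling paths.

## Appendix A: Proof of Lemma 9

Let $f_t(x)$ be the input of the given policy when $x_0=x$ and there is no noise. By Lemma 8 it has property 1, and both $\|f_t(x)\|$ and $\|\Phi_t[f](x)\|$ are at most $C\rho^t\|x\|$. Replacing $f_t$ by $(f_t(x)-f_t(-x))/2$ preserves these facts, so assume $f_t$ is odd.

Let $\xi$ be uniform on $\{\|\xi\|\le1\}$, and put $F_t(x)=\mathbb Ef_t(x+\xi)$. Then $F_t(0)=0$ and $\Phi_t[F](x)=\mathbb E\,\Phi_t[f](x+\xi)$. For $\|x\|\le1$,
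$$\|F_t(x)\|\le2C,\qquad\|\Phi_t[F](x)\|\le2C\rho^t.$$
Moving one scalar coordinate of $x$ by $h$ changes the density of $x+\xi$ by at most $|h|$ in $L^1$. Hence $F_t$ is $2C$-Lipschitz in each coordinate on the unit cube.

To extend this to all scales, define for $m\in\mathbb Z$
$$\psi_m(r)=\operatorname{sign}(r)\min\bigl(\max(|r|-2^m,0),\,2^m\bigr).$$
These functions are nondecreasing and sum to $r$. Consequently $\sum_m|\psi_m(r)-\psi_m(r')|=|r-r'|$. Apply them coordinatewise, and put
$$g_t(x)=\sum_m2^mF_t\bigl(2^{-m}\psi_m(x)\bigr).$$
Only terms with $2^m<\|x\|$ contribute, and their weights sum to at most $2\|x\|$. Since $\sum_m\psi_m(x)=x$, the same formula expresses $\Phi_t[g]$ in terms of $\Phi_t[F]$. This proves property 2.

Property 1 is preserved at every step. Finally, $g_t$ is $2C$-Lipschitz in each scalar coordinate, and by (2), $g^i_t$ depends on at most $q\nu^L$ coordinates. This proves property 3. ∎

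## Appendix B: Proof of Lemma 10

Sending positive and negative parts separately doubles $p$ and $\kappa$. So assume that all message coordinates are nonnegative.

**Levels.** Color the receivers greedily with $\chi=\nu^2$ colors, so that receivers with a common sender have different colors. A *level* $m\in\mathbb Z$ belongs to receiver $i$ if $m$ is congruent to its color modulo $\chi$. Put $R=\chi(2\nu+1)+1$. For $\Lambda\ge2$, put
$$
H=\Bigl\lceil\frac{R\log\Lambda}{\log(1+\varepsilon)}\Bigr\rceil+2,\qquad\eta=\frac{2\beta_1}{\beta_0\Lambda}.
$$
Because $H$ grows only logarithmically in $\Lambda$, we can fix $\Lambda$ so that
$$
\frac2{\beta_0\Lambda}\le\varepsilon,\qquad(\nu+1)\eta<\tfrac12H^{-\nu p}. \tag{12}
$$
Note that $2/\Lambda\le\eta\le1$.

Sender $k$ is *active* at level $m$ if $S_k\ge\Lambda^{m+1}$, and *quiet* if $S_k\le\Lambda^{m-1}$. Otherwise it *jams* the level. A sender jams at most two levels, and these are consecutive. Since $\chi\ge2$, at most $\nu$ levels of a receiver are jammed by its senders.

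**Symbols.** At level $m$, the symbol $0$ has value $0$, and the symbol $h\in\{1,\dots,H-1\}$ has value $\Lambda^m(1+\varepsilon)^{h-1}$. The largest value lies in $[\Lambda^{m+R},2\Lambda^{m+R}]$. For $z\ge0$, let $h_m(z)$ be the largest symbol with value at most $z$. If $\Lambda^m\le z\le\Lambda^{m+R}$, this value is at least $(1-\varepsilon)z$.

Receiver $i$ assigns distinct digit positions $\pi_i(k,l)\in\{1,\dots,\nu p\}$ to the pairs consisting of one of its senders and a coordinate. Define
$$\theta_{ikm}=\sum_{l=1}^p h_m(z_{k,l})\,H^{-\pi_i(k,l)}.$$

**Encoding.** If $S_k=0$, set $d_k=0$. Otherwise, go through the active levels of $k$ in decreasing order. A level $m$ belongs to at most one receiver $i$ of $k$. If there is none, set $d_{km}=0$. If there is one, take the unique $d_{km}\in[0,\Lambda^m/|\beta_{ik}|)$ with
$$
\Lambda^{-m}\Bigl(f_{ik}+\beta_{ik}\sum_{m'\ge m}d_{km'}\Bigr)\equiv\theta_{ikm}\pmod1 .
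$$
Let $d_k=\sum_md_{km}$, where all these sums run over active levels. Summing the geometric series gives $|d_k|\le2S_k/(\beta_0\Lambda)\le\varepsilon S_k$.

**Reading one level.** Let $m$ be an unjammed level of $i$, and suppose $|\omega_i|\le\Lambda^{m-1}$. Consider the contributions to $\Lambda^{-m}y_i$ modulo $1$.

- An active sender contributes $\theta_{ikm}$, plus an error from the lower levels of at most $\beta_1\Lambda^{-m}\sum_{m'<m}\Lambda^{m'}/\beta_0\le\eta$.
- A quiet sender contributes at most $\Lambda^{-m}S_k(1+\eta)\le2/\Lambda\le\eta$ in modulus.
- The noise contributes at most $1/\Lambda\le\eta$ in modulus.

By (12), rounding $\Lambda^{-m}y_i$ to the nearest multiple of $H^{-\nu p}$ modulo $1$ recovers the sum of the $\theta_{ikm}$ over the active senders. Its base-$H$ digits are the symbols $h_m(z_{k,l})$ for active senders and $0$ for quiet ones.

**Combining the levels.** The receiver performs this rounding at all its levels, with a fixed rule for ties. Fix $k$ and $l$, and write $z=z_{k,l}$. Let $v_m$ be the value of the symbol read in position $\pi_i(k,l)$ at level $m$. Define
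$$\hat z=\sup_{J}\ \min_{m\in J}v_m,$$
where $J$ ranges over the sets of $\nu+1$ levels of $i$. This is a Borel function of $y_i$. It is finite, because $v_m=0$ for all large $m$.

Every $J$ contains an unjammed level $m$. If $|\omega_i|\le\Lambda^{m-1}$, then $v_m\le z$. Otherwise $v_m\le2\Lambda^{m+R}\le2\Lambda^{R+1}|\omega_i|$. Thus
$$\hat z\le z+2\Lambda^{R+1}|\omega_i|.$$

For the lower bound, suppose first that $z>\Lambda^{R+1}|\omega_i|$. At least $R-1$ consecutive integers $m$ satisfy $\Lambda^{m+1}\le z\le\Lambda^{m+R}$. At least $2\nu+1$ of them belong to $i$, and at least $\nu+1$ of those are unjammed. At each such level, $k$ is active and $|\omega_i|\le\Lambda^{m-1}$. Hence $\hat z\ge(1-\varepsilon)z$.

If instead $z\le\Lambda^{R+1}|\omega_i|$, then $\hat z\ge0\ge z-\Lambda^{R+1}|\omega_i|$. This proves (7) for nonnegative messages, with $\kappa=2\Lambda^{R+1}$. ∎

## Appendix C: Proof of Lemma 11

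For sets $I$ and $J$ of three indices and $k\in J$, let $a_k,b_k\in\mathbb R^3$ be the $k$th columns of $A_0,B_0$ restricted to the rows $I$. The determinant of the three cross products $a_k\times b_k$ is a polynomial in the entries of $A_0$ and $B_0$. It is not identically zero, since the cross products can be made the standard basis vectors. Choose $A_0,B_0$ so that these finitely many determinants, $\det B_0$, and all entries of $B_0$ are nonzero. There is then $c>0$ such that
$$\max_{k\in J}\frac{|(a_k\times b_k)\cdot e|}{|b_k|}\ge c$$
for all $I$, $J$ and all unit vectors $e\in\mathbb R^3$.

Write $\mathcal T=MA_0+B_0\Theta+y\phi^{\mathsf T}$, where $y=(MA_0+B_0\Theta)\mathbf 1$. Choose a unit vector $e$ such that the restriction $y_I$ is a multiple of $e$. The $k$th column of the submatrix is $t_k=Ma_k+\Theta_{kk}b_k+\phi_ky_I$. Therefore
$$|t_k|\,|b_k|\ge\bigl|\det[t_k,\ b_k,\ e]\bigr|=M\,|(a_k\times b_k)\cdot e|.$$
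For some $k\in J$ this gives $|t_k|\ge cM$. Take $\delta=c/\sqrt3$. ∎
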